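# Privately Learning Mixtures of Axis-Aligned Gaussians without a Trusted Curator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aden-Ali, Ashtiani, and Liaw showed that a trusted curator can privately learn a mixture of $k$ axis-aligned Gaussians in $\mathbb R^d$ from a number of samples that does not depend on the range of the parameters. We determine how much of this guarantee survives when the curator is replaced by one round of robust shuffling. Suppose the means lie in $[-R,R]$ and the standard deviations in $[1/R,R]$. For fixed $k$, $d$, and small constant accuracy, we prove that the sample complexity is
$$\widetilde\Theta\left(\frac{(\log R)^{\frac12\min\{d,\ \lceil\log_2k\rceil\}}}{\varepsilon}\right).$$
Thus a single Gaussian can be learned with no dependence on the range, while a mixture of two univariate Gaussians cannot. Each doubling of $k$ costs another factor of $\sqrt{\log R}$, until the dimension is exhausted. We also show that private list-decoding of Gaussians, the main tool of Aden-Ali et al., must depend on the range in this model.

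The lower bound places no restriction on communication. It hides a parity at unknown scales in several coordinates. The matching upper bound combines a scale-free identifiability theorem with a protocol in which the users' own data masks every scale but one.

## 1 Introduction

A private learner for Gaussians must first find out where the data lies and how spread out it is. Under pure differential privacy, the cost of this step grows with the range of the parameters. Under approximate differential privacy, it need not. Karwa and Vadhan [KV18] proved this for one univariate Gaussian. Aden-Ali, Ashtiani, and Liaw [AAL21] proved it for mixtures of $k$ axis-aligned Gaussians in $\mathbb R^d$, which they learn to total variation distance $\alpha$ from $\widetilde O(k^2d\log^{3/2}(1/\delta)/\alpha^2\varepsilon)$ samples.

Later work extended this result to general covariances [AAL24] and obtained a nearly optimal univariate bound [AMN24]. It is now known that every learnable class of distributions is privately learnable [AAB+26]. All of these algorithms give the raw data to a trusted curator.

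The shuffle model [CSU+19, EFM+19] is a standard way to remove the curator. Each user holds one sample and sends anonymous messages. A protocol is *robust* if it stays private when a constant fraction of the users drop out or collude with the analyzer [BCJM21].

There is reason to hope that the result of [AAL21] extends to this model. Their algorithm removes the dependence on the range using histograms, and robust shuffle protocols compute histograms with error independent of the number of bins [BC20, BCJM21]. On the other hand, their variance estimator takes a histogram of *differences* of samples, which no single user can compute. We ask whether some other method avoids a dependence on the range and, if not, what the right dependence is.

### 1.1 Main Results

We answer this question for every $k$ and $d$. Let $\mathcal G_R^d$ be the class of axis-aligned Gaussians whose coordinates have means in $[-R,R]$ and standard deviations in $[1/R,R]$. Throughout, $n$ is the number of users, and protocols must tolerate the loss of a third of them.

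**Theorem 1.1 (Informal).** *Let $k\ge2$, $r=\min\{d,\lceil\log_2k\rceil\}$, $\alpha\le1/200$ and $\delta\le1/n$. Every $(\varepsilon,\delta)$-robust shuffle protocol that learns mixtures of $k$ members of $\mathcal G_R^d$ to accuracy $\alpha$ has*
$$n\ \ge\ \frac{2^r}{10\,\alpha\varepsilon}\binom dr^{1/2}\left\lfloor\frac{\log R}{\log(8r^2)}\right\rfloor^{r/2}.$$

The formal version is Theorem 3.3. Letting $R\to\infty$ shows that, for $\delta\le1/n$, no number of users suffices to learn mixtures of two unbounded univariate Gaussians. This is the class, and the range of $\delta$, that motivated [AAL21]. The exponent of $\log R$ is always the correct one.

**Theorem 1.2 (Informal).** *Let $k\ge1$ and $r=\min\{d,\lceil\log_2k\rceil\}$. There is an $(\varepsilon,\delta)$-robust shuffle protocol that learns mixtures of $k$ members of $\mathcal G_R^d$ to accuracy $\alpha$ from*
$$\widetilde O_{k,d,\alpha}\big((\log R)^{r/2}/\varepsilon\big)$$
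*samples. For $k=1$, $\operatorname{poly}(d,1/\alpha,\log(1/\delta))/\varepsilon$ samples suffice for every $R$.*

The tilde hides powers of $\log\log R$ and $\log(1/\delta)$. See Theorems 5.5 and 6.1 for the formal versions. These upper bounds concern samples only. The protocols send very many messages, and for $k\ge2$ the constant depending on $k,d,\alpha$ comes from a compactness argument.

**Comparison with private list-decoding.** The reduction of [AAL21] learns mixtures from a private list-decodable learner for one component. In the central model, they construct such a learner whose list size and sample size are both independent of $R$. In the robust shuffle model, learning and list-decoding come apart, already for $\mathcal G_R^1$.

**Theorem 1.3 (Informal version of Theorem 3.4).** *If the corrupted fraction $\gamma$ is close to $1$, list-decoding a univariate Gaussian with lists of size $L$ requires $\Omega\big(\sqrt{\log R/\log(10L)}\,/\,(1-\gamma)\varepsilon\big)$ users.*

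### 1.2 Techniques

**The lower bound.** A standard Gaussian is an average of narrower Gaussians with random means, and each of these is an average of still narrower ones. This gives a martingale of Gaussians with $D\approx\log R$ steps. We run one such martingale in every coordinate, choose $r$ coordinates, and choose one step in each. Taking the Gaussian before or after each step gives $2^r$ product Gaussians. Split them by parity into two mixtures.

The mixtures are far apart, but their difference is an $r$-fold martingale difference. The $\binom drD^r$ possible differences are orthogonal, so a bounded test can detect few of them. We turn this into a lower bound with the hybrid argument of Cheu and Ullman [CU21], including the padding idea of [BCJM21]. The padding takes one more component. This is why we need $2^{r-1}+1\le k$.

**The upper bound.** A point lies in $O((\log R)^r)$ relevant dyadic boxes on $r$ coordinates. All their masses can therefore be released with noise about $(\log R)^{r/2}$. We show that these masses determine the mixture, uniformly in $R$, with one exception: $k=2^r$ and the mixture is close to an equally weighted parity.

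In the exceptional case, the parity is visible at the coarsest scale of the data. We give a second protocol that releases a histogram at that scale, at a cost independent of $R$. Each participating user masks the windows that do not contain their sample. The users also jointly mask every window in which their samples are too concentrated. At most one window survives, so there is no composition over scales.

### 1.3 Open Problems

Theorem 1.1 rules out a sample complexity polynomial in $k$ and $d$, but we do not know the optimal joint dependence on $k,d,\alpha$. Our second protocol uses an honest majority, and we do not know the exponent without one when $k$ is a power of two. It would also be interesting to learn a single Gaussian with a sample size independent of $R$ and communication polylogarithmic in $R$.

### 1.4 Additional Related Work

The closest lower bounds are those of [CU21], which concern selection and parities on the hypercube. The factor $\binom dr^{1/2}$ in Theorem 1.1 is the analogue of their bound for sparse parities. To our knowledge, no lower bound in terms of the parameter range was known for Gaussians or their mixtures in the robust multi-message shuffle model. Gaussian estimation in the more restrictive local model is studied in [JKMW19]. Robustness is an important part of the model, since without it shuffling can compute every finite function with statistical security [BEGI25].

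Our protocols use Poisson noise [GKMP20], the usual top-down search for heavy dyadic intervals, and the computation of an OR by random masks [IKOS06, BCJM21, HIKR23]. The inequality in Lemma A.2 is the classical support bound for null designs [FP83]. Chen and Moitra [CM19] showed a related identifiability result for mixtures of subcubes, from moments of order $O(\log k)$.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and assume $R\ge4$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. A *dyadic interval* has the form $[z2^j,(z+1)2^j)$ with $z,j\in\mathbb Z$. A *box* is a product of possibly unbounded intervals.

### 2.1 Distribution Learning

Total variation distance is $d_{\rm TV}(f,g)=\frac12\|f-g\|_1$. We write $k\text{-mix}(\mathcal F)$ for the convex combinations of $k$ members of $\mathcal F$.

**Definition 2.1.** An algorithm *$\alpha$-learns* $\mathcal F$ if, given i.i.d. samples from any $f\in\mathcal F$, it outputs a distribution within distance $\alpha$ of $f$ with probability at least $9/10$.

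It *$(\alpha,\gamma,L)$-list-decodes* $\mathcal F$ if, given i.i.d. samples from $(1-\gamma)f+\gamma h$ for any $f\in\mathcal F$ and any distribution $h$, it outputs at most $L$ distributions, one of which is within distance $\alpha$ of $f$ with probability at least $9/10$.

### 2.2 Differential Privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP [DMNS06] if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one entry.

**Definition 2.2 (Robust shuffle protocol [BCJM21]).** A shuffle protocol for $n$ users consists of a randomizer $Q$ and an analyzer. The randomizer maps a point to a random finite multiset of messages from a countable set. The analyzer sees only the multiset sum $Q(x_1)+\dots+Q(x_n)$, called the *view*. The protocol is *$(\varepsilon,\delta)$-robust* if
$$(x_1,\dots,x_m)\mapsto Q(x_1)+\dots+Q(x_m)$$
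is $(\varepsilon,\delta)$-DP whenever $2n/3\le m\le n$.

Public randomness is allowed. It is part of the view, and privacy must hold for each of its values. Our protocols use none.

**Lemma 2.3 (Composition [DMNS06, DRV10]).** *A composition of $T$ algorithms is $(\varepsilon,\delta)$-DP if each is $(\varepsilon/T,\delta/T)$-DP, or if each is $\big(\varepsilon/\sqrt{8T\ln(2/\delta)},\ \delta/2T\big)$-DP.*

We run several protocols on the same users by labelling their messages. Lemma 2.3 then applies to robustness as well.

## 3 Lower Bounds for Mixtures and List-Decoding

### 3.1 Parities at Unknown Scales

Fix $q\ge2$, an integer $D\ge1$, and $r\in[d]$. Put $\sigma_j=q^{-j}$. For each $i\in[d]$, draw independent variables
$$\xi_{i,j}\sim\mathcal N(0,\sigma_{j-1}^2-\sigma_j^2)\quad(j\in[D]),\qquad \xi_{i,D+1}\sim\mathcal N(0,\sigma_D^2).$$
Let $\mu_{i,j}=\sum_{l\le j}\xi_{i,l}$ and $X_i=\mu_{i,D+1}$. For $0\le j\le D$, the law of $X_i$ given $\xi_{i,1},\dots,\xi_{i,j}$ is
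$$f_{i,j}=\mathcal N(\mu_{i,j},\sigma_j^2).$$

Let $\mathcal J$ be the set of vectors in $\{0,\dots,D\}^d$ with exactly $r$ nonzero entries, and let $N=|\mathcal J|=\binom drD^r$. Given $J\in\mathcal J$, consider the $2^r$ Gaussians $\bigotimes_if_{i,J_i-b_i}$, where $b\in\{0,1\}^d$ vanishes wherever $J$ does. Let $p_J^+$ be the uniform mixture of those with $\sum_ib_i$ even, and $p_J^-$ the uniform mixture of the rest. Then
$$p_J^+-p_J^-=2^{1-r}\bigotimes_{i:J_i>0}(f_{i,J_i}-f_{i,J_i-1})\ \otimes\bigotimes_{i:J_i=0}f_{i,0}.\tag{1}$$
In this section, $\mathbb E$ averages over $\xi$ and an independent uniform $J\in\mathcal J$.

**Lemma 3.1.** *If a measurable function $\varphi$ on $\mathbb R^d$ takes values in an interval of length $2c$, then*
$$\mathbb E\Big|\int\varphi\,d(p_J^+-p_J^-)\Big|\le\frac{2^{1-r}c}{\sqrt N}.$$

*Proof.* After subtracting a constant, we may assume $|\varphi|\le c$. On square-integrable functions of $\xi$, let $E_{i,j}$ be the operator that integrates out $\xi_{i,j+1},\dots,\xi_{i,D+1}$, and put $E_{i,-1}=0$. These are commuting orthogonal projections, and for each $i$ their ranges increase with $j$. Hence the operators
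$$\Pi_J=\prod_{i=1}^d(E_{i,J_i}-E_{i,J_i-1})$$
project onto mutually orthogonal subspaces. By (1), $\Pi_J\varphi(X)=2^{r-1}\int\varphi\,d(p_J^+-p_J^-)$. Bessel's inequality gives $\sum_{J\in\mathcal J}\|\Pi_J\varphi(X)\|_2^2\le c^2$. The lemma follows by Cauchy–Schwarz. ∎

Let $\nu=\mathcal N(0,I_d)$, and write $V(g)$ for the law of the view when the samples are drawn from $g$. The next proof adapts the hybrid argument of [CU21].

**Lemma 3.2.** *Let $w\le1/40$ and $g_J^\pm=(1-w)\nu+wp_J^\pm$. Every $(\varepsilon,\delta)$-robust protocol with $\delta\le1/n$ satisfies*
$$\mathbb E\,d_{\rm TV}\big(V(g_J^+),V(g_J^-)\big)\le\frac18+\frac{1.2\,wn\varepsilon}{2^r\sqrt N}.$$

*Proof.* It suffices to prove the bound for each value of the public randomness.

**One user.** Let $m=\lceil2n/3\rceil$, and let $Z$ be the sum of the messages of $m-1$ users with samples from $\nu$. Let $K_x$ be the law of $Z+Q(x)$. For a distribution $p$, write $K_p=\int K_x\,dp(x)$. Robustness gives, for all $x$ and $E$,
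$$K_x(E)\le e^\varepsilon K_\nu(E)+\delta,\qquad K_\nu(E)\le e^\varepsilon K_x(E)+\delta.$$
For a multiset $s$, let $\varphi_s(x)$ be $K_x(s)/K_\nu(s)$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. If $K_\nu(s)=0$, put $\varphi_s=1$. Then
$$\sum_s|K_x(s)-\varphi_s(x)K_\nu(s)|=\sum_s\big(K_x(s)-e^\varepsilon K_\nu(s)\big)_++\sum_s\big(e^{-\varepsilon}K_\nu(s)-K_x(s)\big)_+\le2\delta.$$
Neither $K_\nu$ nor $\varphi_s$ depends on $(J,\xi)$. Applying Lemma 3.1 with $c=\sinh\varepsilon\le1.2\varepsilon$ gives
$$\mathbb E\,d_{\rm TV}(K_{p_J^+},K_{p_J^-})\le2\delta+\frac12\sum_sK_\nu(s)\,\mathbb E\Big|\int\varphi_s\,d(p_J^+-p_J^-)\Big|\le2\delta+\frac{1.2\,\varepsilon}{2^r\sqrt N}.\tag{2}$$

**All users.** Fix $(J,\xi)$ and condition on the number $T\sim\mathrm{Bin}(n,w)$ of users who draw from $p_J^\pm$. By Markov's inequality, $\Pr[T>n/3]\le3w$.

If $T\le n/3$, at least $m$ users draw from $\nu$. Switch the other $T$ users from $p_J^+$ to $p_J^-$ one at a time. Two consecutive views are obtained by adding independent multisets with the same law to a draw from $K_{p_J^+}$ and to a draw from $K_{p_J^-}$. Therefore
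$$d_{\rm TV}\big(V(g_J^+),V(g_J^-)\big)\le3w+wn\,d_{\rm TV}(K_{p_J^+},K_{p_J^-}).$$
Now use (2) and $3w+2wn\delta\le5w\le1/8$. ∎

### 3.2 Learning Mixtures

**Theorem 3.3.** *Let $1\le r\le\min\{d,\lceil\log_2k\rceil\}$, $\alpha\le1/200$ and $\delta\le1/n$. If an $(\varepsilon,\delta)$-robust protocol $\alpha$-learns $k\text{-mix}(\mathcal G_R^d)$, then*
$$n\ge\frac{2^r}{10\alpha\varepsilon}\binom dr^{1/2}\lfloor\log_{8r^2}R\rfloor^{r/2}.$$

*Proof.* Take $q=8r^2$, $D=\lfloor\log_qR\rfloor$ and $w=5\alpha$. We may assume $R\ge q$, since otherwise the bound is zero.

Each $g_J^\pm$ has $2^{r-1}+1\le k$ components, with standard deviations in $[1/R,1]$. Together they use at most $2r$ nonzero means $\mu_{i,j}$, each centered with variance at most $1$. By Chebyshev's inequality, both mixtures belong to the class with probability at least $1-2r/R^2\ge31/32$.

Next we show that they are far apart. The interval $\mu_{i,j}\pm2\sqrt r\,\sigma_j$ has mass at least $1-1/(4r)$ under $f_{i,j}$. Its mass under $f_{i,j-1}$ is at most $4\sqrt r/(q\sqrt{2\pi})\le1/(4r)$. Since the $L_1$ norm is multiplicative over tensor products, (1) gives
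$$d_{\rm TV}(g_J^+,g_J^-)=w\prod_{i:J_i>0}d_{\rm TV}(f_{i,J_i},f_{i,J_i-1})\ge w\Big(1-\frac1{2r}\Big)^r\ge\frac w2>2\alpha.$$
So whenever both mixtures belong to the class, their views are at distance at least $0.8$. Lemma 3.2 yields
$$0.8\cdot\frac{31}{32}\le\frac18+\frac{6\alpha n\varepsilon}{2^r\sqrt N},$$
which implies the claim. ∎

### 3.3 List-Decoding

**Theorem 3.4.** *Let $\alpha\le1/3$, $\gamma\in[39/40,1)$ and $\delta\le1/n$. If an $(\varepsilon,\delta)$-robust protocol $(\alpha,\gamma,L)$-list-decodes $\mathcal G_R^1$, then*
$$n\ge\frac{\sqrt{\lfloor\log_{10L}R\rfloor}}{(1-\gamma)\varepsilon}.$$

*Proof.* Take $d=r=1$, $q=10L$, $D=\lfloor\log_qR\rfloor$ and $w=1-\gamma$. Again assume $R\ge q$. Here $p_J^+=f_{1,J}$ and $p_J^-=f_{1,J-1}$. Let $E$ be the event that the list contains a distribution within $\alpha$ of $p_J^+$.

With samples from $g_J^+$, the event $E$ has probability at least $0.9(1-R^{-2})\ge0.89$.

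With samples from $g_J^-$, the list is independent of $\xi_{1,J}$ given $J$ and $\mu_{1,J-1}$. Two Gaussians of variance $\sigma_J^2$ whose means differ by at least $2\sigma_J$ are at distance more than $2/3$. So each list element is within $\alpha$ of $p_J^+$ only when $\xi_{1,J}$ lies in a certain interval of length $2\sigma_J$. The density of $\xi_{1,J}$ is at most $1/(2q\sigma_J)$. Hence $E$ has probability at most $L/q=0.1$.

Lemma 3.2 now gives $0.79\le1/8+0.6\,wn\varepsilon/\sqrt D$, as required. ∎

## 4 Estimating Marginals at All Scales

We turn to the upper bound. Fix $\eta\in(0,1/100]$, and let $U$ be the least power of two with $U\ge R/\eta$. Let $\mathcal I$ be the set of dyadic intervals in $[-U,U)$ with length in $[1/U,U]$. An *$r$-box* is a box with $r$ sides in $\mathcal I$ and all other sides equal to $\mathbb R$.

**Lemma 4.1.** *Let $r\in[d]$ and $n\ge C_{d,\eta}(\log R)^{r/2}\log^{3/2}((\log R)/\delta)/\varepsilon$. There is an $(\varepsilon,\delta)$-robust protocol with the following property. Given samples from any distribution $g$, with probability at least $0.99$ it estimates $g(B)$ to within $\eta$ for all $r$-boxes $B$.*

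*Proof.* Every point lies in at most $T=\binom dr(2\log_2U+1)^r$ of the $r$-boxes. Let $\lambda=CT\log^2(T/\delta)/\varepsilon^2$ for a large constant $C$. For each $r$-box $B$, a user holding $x$ sends $\mathbf 1[x\in B]+\mathrm{Poi}(\lambda/n)$ copies of the message $B$.

**Privacy.** With $m\ge2n/3$ users, the counts carry independent $\mathrm{Poi}(\lambda')$ noise, where $\lambda'\ge2\lambda/3$. Changing one sample changes at most $2T$ counts, each by one.

For $Z\sim\mathrm{Poi}(\lambda')$ we have $\Pr[Z+1=z]/\Pr[Z=z]=z/\lambda'$. If $\lambda'\ge C'\log(2/\delta_0)/\varepsilon_0^2$, then $Z$ and $Z+1$ lie in $[e^{-\varepsilon_0}\lambda',e^{\varepsilon_0}\lambda']$ except with probability $\delta_0$. In that case each count is $(\varepsilon_0,\delta_0)$-DP. Our choice of $\lambda$ allows $\varepsilon_0=\varepsilon/\sqrt{16T\ln(2/\delta)}$ and $\delta_0=\delta/4T$. Apply Lemma 2.3 to the counts that change.

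**Accuracy.** Let $y(B)=(\text{count of }B-\lambda)/n$. A union bound over all boxes would lose a factor of $\sqrt{\log R}$, so we search from the top down. The *parent* of an $r$-box is obtained by replacing its first side of length less than $U$ by the dyadic interval of twice the length that contains it. This defines a forest with $2^r\binom dr$ roots and at most $2r$ children per box. Output $y(B)$ if every proper ancestor $A$ of $B$ has $y(A)\ge\eta/2$, and output $0$ otherwise.

Call a box *relevant* if it is a root or its parent has $g$-mass at least $\eta/4$. At most $4T/\eta$ boxes have that much mass, so there are $O_{d,\eta}(T)$ relevant boxes. By Hoeffding's inequality and Poisson tail bounds, with probability $0.99$ all of them satisfy $|y(B)-g(B)|\le\eta/4$, provided $n\ge C'_{d,\eta}(\log T+\sqrt{\lambda\log T})$. Our assumption on $n$ ensures this.

On this event, walk from a root towards any box $B$. As long as $y\ge\eta/2$, the next box is relevant. If we reach $B$, its error is at most $\eta/4$. Otherwise we meet a relevant ancestor with $y<\eta/2$. Then $g(B)\le3\eta/4$ and the output is $0$. ∎

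## 5 Estimating the Coarsest Scale

Fix a representation of $g\in k\text{-mix}(\mathcal G_R^d)$, in which component $a$ has mean $\mu_{a,i}$ and standard deviation $\sigma_{a,i}$ in coordinate $i$. The *extent* of $g$ in coordinate $i$ is
$$\rho_i=\max_{a\in[k]}\max\{\sigma_{a,i},\,|\mu_{a,i}-\mu_{1,i}|\}\in[1/R,2R].$$

**Definition 5.1.** The mixture $g$ is *$\eta$-spread* if, for every $i$, its $i$th marginal gives mass at most $0.55$ to every interval of length $\eta\rho_i$.

A *report* consists of a partition of $\mathbb R^d$ into products of dyadic intervals of lengths $\Delta_1,\dots,\Delta_d$, together with a mass for each cell. It is *accurate for $g$* if every box $B$ that is a union of cells has reported mass within $\eta$ of $g(B)$.

**Lemma 5.2.** *Let $\eta\le1/100$ and $n\ge(\log(2/\delta)/\eta)^{c_d}/\varepsilon$, where $c_d$ depends only on $d$. There is an $(\varepsilon,\delta)$-robust protocol that outputs a finite set of reports. Given samples from any $g\in k\text{-mix}(\mathcal G_R^d)$, with probability at least $1-\eta$:*

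1. *every report is accurate for $g$;*
2. *if $g$ is $\eta$-spread, some report has $\Delta_i\le\eta\rho_i$ for all $i$.*

The protocol is built from secure set intersection. This primitive is standard, and Appendix B gives a short proof.

**Lemma 5.3.** *For every finite set $\mathcal U$, every $n$ and every $\tau>0$, there is a randomizer whose input is a set $A\subseteq\mathcal U$, with the following property. For $1\le m\le n$, the view on inputs $A_1,\dots,A_m$ is within distance $\tau$ of a distribution that depends only on $m$ and $\bigcap_jA_j$. Moreover, $\bigcap_jA_j$ can be recovered from the view with probability at least $1-\tau$.*

### 5.1 The Protocol

For a sufficiently large constant $C_d$, set
$$t=\Big(\frac{C_d\log(2/\delta)}{\eta}\Big)^{4d},\qquad \ell=\Big\lfloor\frac{\log_2t}{2d}\Big\rfloor,\qquad M=2^\ell,\qquad \lambda=t^{1/4},\qquad \kappa=(2\ell)^d.$$
We assume $n\ge8\kappa t/(\varepsilon\eta)$, which holds for a suitable $c_d$. We run $\kappa$ independent copies of a protocol, one for each $(s,b)\in\{0,\dots,\ell-1\}^d\times\{0,\frac12\}^d$.

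A *window* of copy $(s,b)$ is a box that meets $[-R,R]^d$ and has the form
$$W=\prod_{i=1}^d\big[(z_i+b_i)2^{j_i},\,(z_i+b_i+1)2^{j_i}\big),\qquad z_i\in\mathbb Z,\quad j_i\equiv s_i\ (\mathrm{mod}\ \ell),\quad \frac1R\le2^{j_i}\le MR.$$
There are finitely many windows. Cut each side of $W$ into $M$ equal dyadic intervals. This divides $W$ into cells indexed by $[M]^d$. Write $c_W(x)$ for the index of the cell containing $x\in W$.

A multiset of indices is *balanced* if, for every $i\in[d]$ and $z\in[M-1]$, at most $0.6t$ of its elements have $i$th entry in $\{z,z+1\}$. A sub-multiset of a balanced multiset is balanced.

A *token* is a pair $(\theta,c)\in[\Theta]\times[M]^d$, where $\theta$ is its *tag*. A set of tokens is balanced if its multiset of indices is. Let $\mathcal U$ be the set of pairs $(W,S)$ in which $W$ is a window and $S$ is a balanced set of tokens.

> **Algorithm 1: Window-Randomizer$(x)$, for one copy.** All random choices are independent, and tags are uniform in $[\Theta]$.
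>
> 1. With probability $p=t/n$, become *active* and draw a tag $\theta$.
> 2. For each $c\in[M]^d$, create $\mathrm{Poi}(\lambda/n)$ *decoy* tokens with index $c$ and fresh tags.
> 3. Let $A$ be the set of $(W,S)\in\mathcal U$ such that $S$ contains all these decoys.
> 4. If active, keep in $A$ only the pairs with $x\in W$ and $(\theta,c_W(x))\in S$.
> 5. With probability $\eta/2n$, *veto* by setting $A=\emptyset$.
> 6. Apply the randomizer of Lemma 5.3 to $A$.

We choose $\Theta$ large and then $\tau$ small. This makes the probability of a repeated tag, and the errors in Lemma 5.3, as small as we wish. These choices do not affect $n$.

Consider any set of participating users. If $W$ contains all their active samples, let $H_W$ be the multiset consisting of the indices of their decoys and the indices $c_W(x)$ of their active samples. Let $S_W$ be the corresponding set of tokens. Call $W$ *open* if nobody vetoes, $W$ contains all active samples, and $H_W$ is balanced. When the tags are distinct, the intersection of the users' sets is
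$$\{(W,S)\in\mathcal U:\ W\text{ is open and }S\supseteq S_W\}.\tag{3}$$
From (3) the analyzer reads off every open window $W$ and its set $S_W$. It reports the histogram of $H_W$, divided by $t$, on the cells of $W$, and mass zero on the rest of the same grid.

### 5.2 Analysis

**Claim 5.4.** *Fix a copy and a multiset $P$ of more than $0.6t$ points. At most one window $W$ contains $P$ and has $\{c_W(x):x\in P\}$ balanced.*

*Proof.* Suppose two distinct windows contain $P$. They differ in some side. These two sides intersect, so their lengths differ, and the ratio of the lengths is at least $M$. The shorter side then meets at most two of the $M$ pieces of the longer side, and these are consecutive. Hence $P$ is not balanced in the window with the longer side. ∎

*Proof of Lemma 5.2.*

**Privacy.** Fix a copy, $m\ge2n/3$, and the samples of users $2,\dots,m$. We compare two values $x,x'$ of the first sample.

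Let $P$ be the multiset of active samples among users $2,\dots,m$. Its law does not depend on the first sample. Its expected size is $(m-1)p\ge0.65t$, so $|P|>0.6t$ except with probability $e^{-\Omega(t)}$. Condition on a choice of active users among $2,\dots,m$ for which $|P|>0.6t$.

By Claim 5.4, at most one window $W^*$ can be open, and it is determined by $P$. If there is no such window, (3) is empty whatever the first sample is. Otherwise, let $Y=H_{W^*}$ if $W^*$ is open and $Y=\bot$ if it is not. The tags are independent of $Y$. Thus (3), and hence the view, can be simulated from $Y$ with arbitrarily small error. It remains to show that $Y$ is private.

Let $P_0$ be the law of $Y$ when the first user is inactive. Let $P_x$ be its law when that user is active and holds $x$. We claim that for every event $E$,
$$P_x(E)\le\frac4\eta P_0(E)+e^{-\Omega(\lambda)}.\tag{4}$$

- If $x\notin W^*$, then $P_x$ is concentrated on $\bot$. A veto occurs with probability at least $1-e^{-\eta/3}\ge\eta/4$, so $P_0(\bot)\ge\eta/4$.
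- If $x\in W^*$, being active has the same effect on $Y$ as adding one decoy with index $c_{W^*}(x)$. The number of decoys with that index is $Z\sim\mathrm{Poi}(\lambda')$, where $\lambda'\ge2\lambda/3$, and it is independent of everything else. We have $\Pr[Z+1=z]\le2\Pr[Z=z]$ for $z\le2\lambda'$, and $\Pr[Z+1>2\lambda']\le e^{-\Omega(\lambda)}$.

This proves (4). On input $x$ the law of $Y$ is $(1-p)P_0+pP_x$, and on input $x'$ it dominates $(1-p)P_0$. Since $p\le1/2$,
$$\Pr_x[Y\in E]\le(1+8p/\eta)\Pr_{x'}[Y\in E]+e^{-\Omega(\lambda)}.$$
By our assumption on $n$, $8p/\eta\le\varepsilon/\kappa$. The additive errors total $e^{-\Omega(t^{1/4})}$, which is at most $\delta/\kappa$ when $C_d$ is large. Composing the $\kappa$ copies proves robustness.

**Accuracy.** In each copy, the number of active users is $\mathrm{Bin}(n,t/n)$ and their samples are i.i.d. from $g$. Boxes have VC dimension $2d$, and $\eta^2t\ge\sqrt t$. The expected number of decoys is $\lambda M^d\le t^{3/4}\le\eta t/4$. Apply the Chernoff and VC inequalities, with a union bound over the $\kappa\le(\log_2t)^d$ copies. With probability at least $1-\eta/4$, in every copy the analyzer recovers (3), there are at most $\eta t/2$ decoys, and
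$$\Big|\frac{\#\{\text{active samples in }B\}}{t}-g(B)\Big|\le\frac\eta2\quad\text{for all boxes }B.\tag{5}$$
An open window contains all active samples of its copy. Every report is therefore accurate.

**Existence of a fine report.** Suppose $g$ is $\eta$-spread. Put $a=1+2\sqrt{\ln t}$. For large $C_d$ we have $M\ge16a/\eta$. Choose $j_i$ with $2^{j_i}\in(4a\rho_i,8a\rho_i]$. For one of the two shifts $b_i$, the interval $\mu_{1,i}\pm a\rho_i$ lies in a single side of length $2^{j_i}$. Also $1/R\le2^{j_i}\le16aR\le MR$. These sides form a window $W$ of some copy, with cell lengths
$$\Delta_i=2^{j_i}/M\le\eta\rho_i/2.$$

A sample falls outside $W$ with probability at most $2d/t^2$. So $W$ contains all active samples of that copy except with probability $2d/t\le\eta/4$. A veto occurs in that copy with probability at most $\eta/2$.

Two consecutive pieces of side $i$ have total length at most $\eta\rho_i$. By (5) and the bound on decoys, they receive at most $(0.55+\eta)t\le0.6t$ elements of $H_W$. Thus $W$ is open. The three failure probabilities sum to at most $\eta$. ∎

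### 5.3 Learning a Single Gaussian

**Theorem 5.5.** *For every $R$ and $\alpha\in(0,1)$, there is an $(\varepsilon,\delta)$-robust protocol that $\alpha$-learns $\mathcal G_R^d$ from $\operatorname{poly}(d,1/\alpha,\log(1/\delta))/\varepsilon$ samples.*

*Proof.* Apply the one-dimensional case of Lemma 5.2 to each coordinate, with $\eta=\alpha/100d$ and privacy parameters $(\varepsilon/d,\delta/d)$. In each coordinate, choose any Gaussian for which all reports are accurate. Output the product.

With probability at least $0.99$, the conclusions of the lemma hold in all coordinates. The true marginal $\mathcal N(\mu,\sigma^2)$ is then a valid choice. It is $\eta$-spread, so its distribution function agrees with that of the chosen Gaussian to within $2\eta$ on a grid of spacing at most $\eta\sigma$. By monotonicity, they agree to within $3\eta$ everywhere.

Two distinct Gaussian densities cross at most twice, so the total variation distance is at most $6\eta$. Summing over the coordinates gives error at most $6d\eta\le\alpha$. ∎

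## 6 Learning Mixtures of Axis-Aligned Gaussians

In this section, $k\ge2$ and $r=\min\{d,\lceil\log_2k\rceil\}$.

**Theorem 6.1.** *There is an $(\varepsilon,\delta)$-robust protocol that $\alpha$-learns $k\text{-mix}(\mathcal G_R^d)$ from*
$$O_{k,d,\alpha}\left(\frac{(\log R)^{r/2}\log^{3/2}((\log R)/\delta)+\log^{c_d}(2/\delta)}{\varepsilon}\right)$$
*samples.*

We must show that the statistics from Sections 4 and 5 determine the mixture, at a precision $\eta$ that does not depend on $R$. A *coarse box* of $g$ is a product of $d$ dyadic intervals whose $i$th side has length at least $\eta\rho_i$.

**Proposition 6.2.** *For all $k\ge2$, $d$ and $\alpha>0$, there is $\eta\in(0,1/100]$ such that the following holds for every $R$. Suppose $g,g'\in k\text{-mix}(\mathcal G_R^d)$ satisfy:*

- *(a) $|g(B)-g'(B)|\le2\eta$ for every $r$-box $B$;*
- *(b) if $g$ is $\eta$-spread, then $|g(B)-g'(B)|\le2\eta$ for every coarse box $B$ of $g$.*

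*Then $d_{\rm TV}(g,g')\le\alpha$.*

*Proof.* Otherwise there is a sequence of counterexamples $(\eta,R,g,g')$ with $\eta\to0$. All limits below are along this sequence, and we pass to a subsequence finitely many times. Write
$$g-g'=\sum_{a=1}^{2k}v_a\bigotimes_{i=1}^df_{a,i},\qquad f_{a,i}=\mathcal N(\mu_{a,i},\sigma_{a,i}^2),$$
where the first $k$ terms come from $g$. We may assume that each $v_a$ converges. We may also assume that, for all $a,b,i$, the pair
$$\Big(\frac{\mu_{b,i}-\mu_{a,i}}{\sigma_{a,i}},\ \frac{\sigma_{b,i}}{\sigma_{a,i}}\Big)$$
converges in $[-\infty,\infty]\times[0,\infty]$.

This limit is $(0,1)$ exactly when $d_{\rm TV}(f_{a,i},f_{b,i})\to0$. For each $i$, that condition is an equivalence relation on $[2k]$. We call its classes *labels*. Each component $a$ thus has a vector $u(a)$ of $d$ labels. Define
$$\omega(u)=\sum_{a:\,u(a)=u}\lim v_a.$$
If $\omega=0$, then $\|g-g'\|_1\to0$. Hence $\omega\ne0$. A *marginal* of $\omega$ on a set of coordinates is obtained by summing over the other coordinates.

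**Claim 6.3.** *Every marginal of $\omega$ on at most $r$ coordinates vanishes.*

*Proof.* Fix a coordinate $i$ and a component $a$. We construct a test function that detects the label of $a$ in that coordinate.

Use the variable $y=(x-\mu_{a,i})/\sigma_{a,i}$. In this variable, each $f_{b,i}$ converges vaguely to a nondegenerate Gaussian, a point mass, or the zero measure. Let $\phi_1=\mathcal N(0,1),\phi_2,\dots,\phi_s$ be the distinct Gaussian limits. Let $F$ be the finite set of locations of the point masses.

By Fact A.1 and continuity, the densities $\phi_1,\dots,\phi_s$ are linearly independent on $\mathbb R\setminus F$. Choose $y_1,\dots,y_s\notin F$ such that the matrix $(\phi_m(y_l))_{m,l}$ is invertible. Fix $h>0$ so small that, for any nondegenerate closed intervals $I_l\ni y_l$ of length at most $h$, the intervals avoid $F$ and the matrix of masses $(\phi_m(I_l))_{m,l}$ is invertible.

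Let $B_l$ be the dyadic interval that contains $\mu_{a,i}+\sigma_{a,i}y_l$ and has length in $(h\sigma_{a,i}/2,\,h\sigma_{a,i}]$. Its length is at least $h/2R$, and it lies within $R(1+|y_l|+h)$ of the origin. Since $U\ge R/\eta$ and $\eta\to0$, eventually $B_l\in\mathcal I$.

Along a subsequence, the rescaled endpoints of $B_l$ converge to those of an interval $I_l$ as above. Choose constants $c_l$ with $\sum_lc_l\phi_m(I_l)=\mathbf 1[m=1]$, and put $\psi=\sum_lc_l\mathbf 1_{B_l}$. The non-Gaussian limits give no mass to the intervals $I_l$. Therefore
$$\int\psi\,df_{b,i}\ \longrightarrow\ \mathbf 1[u_i(b)=u_i(a)]\qquad\text{for every }b.$$

Now choose $r$ coordinates and a label in each, and multiply the corresponding test functions. The product is a linear combination of indicators of $r$-boxes, with fixed coefficients. By (a), its integral against $g-g'$ tends to zero. The same integral tends to the chosen entry of the marginal of $\omega$. Marginals on fewer coordinates follow by summation. ∎

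If $r=d$, the claim contradicts $\omega\ne0$. So $r=\lceil\log_2k\rceil\ge1$, and $\omega$ has at most $2k\le2^{r+1}$ support points. Lemma A.2 forces equality throughout. The $2k$ components therefore have distinct label vectors, and all the weights $|v_a|$ tend to $1/k$.

By the same lemma, each coordinate has either one label, or two labels that are each carried by half of the $2k$ components. One-coordinate marginals of $\omega$ vanish, so each label is carried by equally many components of $g$ and of $g'$. In particular, each label is carried by all or by exactly half of the components of $g$.

We now rescale each coordinate by $y_i=(x_i-\mu_{1,i})/\rho_i$. The components of $g$ then have means in $[-1,1]$ and standard deviations in $[0,1]$, which we may assume converge. All components of $g$ or $g'$ with label $u_i$ in coordinate $i$ have the same weak limit $\pi_{i,u_i}$ in that coordinate. It is a Gaussian or a point mass.

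**Claim 6.4.** *In each coordinate, distinct labels have distinct limits. Moreover, $g$ is eventually $\eta$-spread.*

*Proof.* Fix a coordinate. The first component has rescaled mean $0$. By the definition of $\rho_i$, some component of $g$ has limiting mean $\pm1$ or limiting standard deviation $1$. So if all the limits coincide, their common value is a nondegenerate Gaussian. In that case the components approach each other in total variation, and there is only one label. This proves the first assertion.

It follows that the limiting marginal of $g$ is either a nondegenerate Gaussian, or an equal mixture of two distinct measures that are each a Gaussian or a point mass. It has no atom of mass greater than $1/2$.

Suppose intervals of rescaled length $\eta\to0$ had mass above $0.55$ infinitely often. By tightness they would accumulate at a point, and that point would be an atom of mass at least $0.55$. This is impossible. ∎

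Condition (b) therefore applies. Let $\varphi$ be a compactly supported continuous function of $y$, and fix $h>0$. Approximate $\varphi$ by a step function on the dyadic grid whose rescaled side lengths lie in $(h/2,h]$. The number of cells meeting the support of $\varphi$ stays bounded, and eventually they are all coarse boxes. By (b), the integral of the step function against $g-g'$ tends to zero. Letting $h\to0$ shows that $\int\varphi\,d(g-g')\to0$. Hence
$$\sum_u\omega(u)\bigotimes_{i=1}^d\pi_{i,u_i}=0.$$
In each coordinate, the limits are one or two distinct probability measures, so they are linearly independent. Their tensor products are then linearly independent too. This gives $\omega=0$, a contradiction. ∎

*Proof of Theorem 6.1.* Take $\eta$ from Proposition 6.2. Run the protocols of Lemmas 4.1 and 5.2, each with parameters $(\varepsilon/2,\delta/2)$. Output any $g'\in k\text{-mix}(\mathcal G_R^d)$ that is within $\eta$ of all the $r$-box estimates and for which all reports are accurate. If there is none, output an arbitrary distribution.

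**Privacy.** This follows from Lemma 2.3.

**Accuracy.** With probability at least $0.98$, the conclusions of both lemmas hold. The true mixture $g$ is then a valid choice, so $g'$ exists. Condition (a) follows from the triangle inequality. If $g$ is $\eta$-spread, some report has $\Delta_i\le\eta\rho_i$ for all $i$. Every coarse box is a union of cells of that report, so (b) holds as well. Proposition 6.2 gives $d_{\rm TV}(g,g')\le\alpha$. ∎

## A Useful Facts

**Fact A.1.** *The densities of distinct univariate Gaussians are linearly independent.*

*Proof.* In a nontrivial linear combination, take the term with the largest variance, breaking ties by the largest mean. It dominates all other terms as $x\to+\infty$. ∎

**Lemma A.2.** *Let $\omega$ be a nonzero real function on a product of finite sets. Suppose all its marginals on at most $r$ coordinates vanish, including its total sum. Then its support has at least $2^{r+1}$ points.*

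*If equality holds, $|\omega|$ is constant on the support. If also $r\ge1$, each coordinate is either constant on the support or takes two values, each on half of the support.*

*Proof.* We use induction on $r$. For $r=0$, a nonzero function with sum zero has at least two support points. If there are exactly two, its values there are opposite.

Let $r\ge1$. A *slice* is the restriction of $\omega$ to one value of one coordinate. Its marginals on at most $r-1$ coordinates vanish, so every nonzero slice has at least $2^r$ support points. Some coordinate is nonconstant on the support, which gives the bound.

Suppose equality holds. Each nonconstant coordinate then has exactly two nonzero slices, each with $2^r$ support points. By induction, $|\omega|$ is constant on the support of each. Let $A$ and $A'$ be the supports of the two slices of one such coordinate. Since $|A|\ge2$, some other coordinate is nonconstant on $A$. Let $B$ be the support of one of its two slices. Then $B$ meets $A$, does not contain $A$, and has the same size as $A$. So $B$ also meets $A'$, and the constants on $A$ and $A'$ agree. ∎

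## B Omitted Results from Section 5

*Proof of Lemma 5.3.* Fix an integer $\Gamma\ge n|\mathcal U|/\tau$. Independently for each $u\in\mathcal U$, user $j$ draws independent uniform $V_j,V_j'\in\{0,\dots,\Gamma-1\}$. The user sends $\Gamma V_j+\mathbf 1[u\notin A_j]V_j'$ copies of $u$.

Write $\sum_j\mathbf 1[u\notin A_j]V_j'=\Gamma c+z$ with $0\le z<\Gamma$. The count of $u$ in the view is
$$\Gamma\Big(c+\sum_jV_j\Big)+z.$$
The residue $z$ is zero if $u\in\bigcap_jA_j$, and uniform otherwise. The carry $c$ is at most $n$, and $(c,z)$ is independent of the $V_j$. Since $V_1$ is uniform, deleting $c$ changes the law of the count by at most $n/\Gamma$. The resulting law depends only on $m$ and on whether $u$ is in the intersection. Summing over $u$ proves the first assertion.

To recover the intersection, output all $u$ whose count is divisible by $\Gamma$. This fails with probability at most $|\mathcal U|/\Gamma\le\tau$. ∎
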